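# The Graph Encoder Embedding Reveals Its Labels Beyond √(2n) Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

The one-hot graph encoder embedding is computed from a graph and a label vector. We ask when the labels can be recovered from the embedding alone, without the graph. For a dense Erdős–Rényi graph on $n$ vertices, with $K$ equal classes drawn independently of the edges, the answer changes sharply at $K=\sqrt{2n}$. Below this point every estimator has vanishing accuracy, and above it the embedding determines every label. Under the balanced two-parameter stochastic block model, we find the threshold at every average degree $\omega(\log n)$: the information in one row and the information due to the symmetry of the graph must add up to $\log K$. Recovery by symmetry extends to general independent-edge graphs. We also give a decoder that uses two matrix products and recovers all labels in regimes where every single-row rule has vanishing accuracy.

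## 1 Introduction

A labelled undirected graph consists of a symmetric $n\times n$ adjacency matrix $\mathbf A$ and a label vector $\mathbf Y\in\{1,\ldots,K\}^n$. The graph encoder embedding of Shen, Wang and Priebe [1] summarizes the pair by $\mathbf Z=\mathbf A\mathbf W$. Here $\mathbf W(j,k)=1\{Y_j=k\}/n_k$ and $n_k$ is the size of class $k$, so $\mathbf Z(i,k)$ is the fraction of class $k$ adjacent to vertex $i$. Suppose that $\mathbf Z$ is released while $\mathbf A$ and $\mathbf Y$ are withheld. Can $\mathbf Y$ be recovered? If the labels are unrelated to the edges, this looks impossible, because each row is then a vector of independent and nearly identically distributed binomial averages.

The theory of the embedding has mostly treated one vertex at a time. It gives a central limit theorem for a row [1, 2] and shows that a row preserves the Bayes error for its vertex [3]. Label leakage has been studied for target encoding [4] and for label propagation, where a standard remedy is to block the path from a vertex's label to its own features [5]. The encoder embedding of a loopless graph already has no such path. Other attacks on graph representations aim at the edges [6]. If $\mathbf A$ were observed, our question would be a pooled data problem [7], and general all-or-nothing theorems for noiseless channels likewise assume an observed design [8]. The two extreme values of $K$ are classical. At $K=1$ the embedding is the scaled degree sequence, which is close to a sequence of independent binomials [9]. At $K=n$ it is an adjacency matrix with shuffled columns, and the question becomes reconstruction from neighborhood lists [10]. We know of no earlier recovery threshold between these extremes.

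This paper locates the threshold. The leak comes from one identity: the matrix of class means of $\mathbf Z$ is symmetric. We determine how much information this identity carries, prove that it adds to the information in the individual rows, and show that nothing else contributes at leading order. We then exploit the identity in polynomial time. All proofs are collected in the Appendix.

## 2 Method

### Decoding by Symmetry

For a candidate labeling $y$, let $\mathbf W_y$ be its column-normalized one-hot matrix. Row $k$ of $\mathbf W_y^T\mathbf Z$ is the mean embedding of the vertices that $y$ places in class $k$. Call $y$ *symmetric* if this $K\times K$ matrix is symmetric. The true labeling is always symmetric, since
$$\mathbf W^T\mathbf Z=\mathbf W^T\mathbf A\mathbf W .$$
This gives $\binom K2$ equations that can be checked without the graph.

> **Algorithm 1: Symmetry Decoder**
>
> **Require:** The embedding $\mathbf Z$ and a set $\mathcal Y$ of candidate labelings.
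>
> **Ensure:** An estimate $\hat{\mathbf Y}$.
>
> 1. For each $y\in\mathcal Y$, compute $\mathbf W_y^T\mathbf Z$.
> 2. Return a $y$ for which this matrix is symmetric.

### Decoding by Transposed Centroids

By the same identity, the centroid of class $k$ is also *column* $k$ of the matrix of class means. It can therefore be estimated from vertices outside class $k$. Algorithm 2 does this using a matrix of hints $\omega\in\{0,1\}^{n\times K}$, where $\omega(j,l)=1$ is a possibly wrong guess that $Y_j=l$. Hints may come from a few known labels or from the large entries of $\mathbf Z$.

> **Algorithm 2: Transposed Centroid Decoder**
>
> **Require:** The embedding $\mathbf Z$, the class size $m$, the between-class edge probability $b$, and hints $\omega$.
>
> **Ensure:** An estimate $\hat{\mathbf Y}$.
>
> 1. Set $\mathbf X(i,k)=m(\mathbf Z(i,k)-b)$.
> 2. Set $\Gamma=\omega^T\mathbf X$, then set the diagonal of $\Gamma$ to zero.
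> 3. Set $\mathbf G=\mathbf X\Gamma$ and return $\hat Y_i=\arg\max_k\mathbf G(i,k)$.

An ordinary centroid classifier would use $\mathbf X\Gamma^T$ in the last step. Algorithm 1 is an exhaustive search, whereas Algorithm 2 takes time $O(nK^2)$.

## 3 Theorems

Throughout, $n\to\infty$ and $K\to\infty$, logarithms are natural, and $\varepsilon\in(0,1)$ is fixed. Graphs are undirected and loopless. The density parameter $b\le 1/2$ satisfies $nb/\log n\to\infty$. An event holds with high probability (w.h.p.) if its probability tends to one.

### Independent Edge Model (IEM)

Fix $c_0\in(0,1]$. Let $\mathcal Y$ be the set of labelings whose class sizes all lie in $[\max(2,c_0m),m]$, and let $\mathbf Y\in\mathcal Y$. Given $\mathbf Y$, the edges are independent Bernoulli variables, each with variance at least $c_0b$. Their probabilities are otherwise arbitrary and unknown. After conditioning on the latent variables, this includes the degree-corrected block models and random dot product graphs that satisfy the variance bound.

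### Stochastic Block Model (SBM)

Let $n=Km$ with $m\ge2$. Now $\mathcal Y$ is the set of labelings with all classes of size $m$, and $\mathbf Y$ is uniform on $\mathcal Y$. Edges have probability $a\le1/2$ within classes and $b$ between classes, with $a/b$ bounded away from $0$ and $\infty$. When $a=b$, the graph is independent of the labels.

### The Recovery Threshold

Define the *row information* and the *symmetry information* per vertex by
$$R=m\Big(a\log\frac ab+(1-a)\log\frac{1-a}{1-b}\Big),\qquad S=\frac{K}{4m}\log(1+m^2b).$$
To interpret $S$, note that there are about $K^2/2$ equations, and each matches two edge counts with standard deviation of order $\sqrt{m^2b}$.

**Theorem 1.** *Under IEM, if $S\ge(1+\varepsilon)\log K$, then w.h.p. $\mathbf Y$ is the only symmetric labeling in $\mathcal Y$, so Algorithm 1 returns $\mathbf Y$.*

The next theorem shows that the constant is sharp. The *accuracy* of an estimator is the expected fraction of vertices that it labels correctly. Estimators may know the model parameters.

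**Theorem 2.** *Under SBM the following hold.*

1. *If $\min(R,\log K)+S\ge(1+\varepsilon)\log K$, some function of $\mathbf Z$ equals $\mathbf Y$ w.h.p.*
2. *If $R+S\le(1-\varepsilon)\log K$, every function of $\mathbf Z$ has accuracy tending to zero, even after the best renaming of its classes.*
3. *Among rules that predict $Y_i$ from row $i$ alone, the best accuracy tends to one if $R\ge(1+\varepsilon)\log K$, and to zero if $R\le(1-\varepsilon)\log K$.*

If $R+S\ge(1+\varepsilon)\log K$, then part 1 or part 3 applies with $\varepsilon/2$. The best accuracy therefore jumps from zero to one at
$$\boxed{R+S=\log K.}$$
For example, if $b$ is constant, $K\sim\gamma\sqrt n$ and $R\sim\alpha\log K$, the boundary is $\alpha+\gamma^2/2=1$.

**Corollary 1.** *Under SBM with $a=b$, let*
$$K_*=\sqrt{\frac{2n\log n}{\log(nb/\log n)}} .$$
*If $K\ge(1+\varepsilon)K_*$, the embedding determines all labels w.h.p. If $K\le(1-\varepsilon)K_*$, every estimator has accuracy tending to zero. In particular, $K_*\sim\sqrt{2n}$ for constant $b$, and $K_*\sim\sqrt{2n/\delta}$ for average degree $n^\delta$.*

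### Efficient Recovery

Condition on $\mathbf Y$. We allow any hints of the form $\omega(j,l)=f_{jl}(\mathbf Z(j,l))$, where the $f_{jl}$ are fixed $\{0,1\}$-valued functions. Known labels correspond to constant functions. Put
$$h_1=\sum_j P(\omega(j,Y_j)=1),\qquad \pi=\max_{j,\;l\ne Y_j}P(\omega(j,l)=1),\qquad h=h_1+nK\pi .$$
Thus $h_1$ is the expected number of correct hints, and $h$ bounds the expected number of all hints.

**Theorem 3.** *Under SBM, assume $mb\ge\log n$ and $R\le\log n$. There is a constant $C_0$, depending only on the bounds on $a/b$, such that Algorithm 2 returns $\mathbf Y$ w.h.p. whenever $h_1>0$ and*
$$h_1^2/h\ge C_0\,m^2\log^2n .$$

## 4 Vertex Classification

### A Few Known Labels

**Corollary 2.** *Under SBM, assume $mb\ge\log n$, $R\le\log n$ and $K\ge C_0m\log^2n$. Given the labels of any fixed set of at least $C_0m^2\log^2n$ vertices, Algorithm 2 recovers all labels w.h.p. With no labels given, $\mathbf Y$ can be recovered w.h.p. in time $\exp(O(m^2\log^3n))$.*

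This matters for cross-validation. Since no vertex counts itself as a neighbor, it may seem harmless to embed once with all labels and split the rows afterwards. Corollary 2 shows that a linear classifier fitted to the training rows can then reach zero test error on labels that are independent of the graph. The protocol of [1] erases the test labels before embedding and is not affected.

### No Known Labels

A weak community signal supplies its own hints. For $0<\alpha<1$, set
$$\zeta=\min\Big(2\sqrt\alpha,\ \frac{1+\alpha}{2\sqrt\alpha}\Big),\qquad
\rho(\alpha)=\begin{cases}1-2\alpha,&\alpha\le1/3,\\ (1-\alpha)^2/(4\alpha),&\alpha\ge1/3.\end{cases}$$

**Corollary 3.** *Under SBM, let $a>b$, $mb/\log n\to\infty$, $K=n^{\kappa+o(1)}$ with $1/2<\kappa<1$, and $R\sim\alpha\log K$. If $\rho(\alpha)<2-1/\kappa$, then Algorithm 2 with hints*
$$\omega(j,l)=1\big\{\mathbf X(j,l)\ge\zeta\sqrt{2mb(1-b)\log K}\big\}$$
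*returns $\mathbf Y$ w.h.p.*

Every $\kappa>1/2$ admits some $\alpha<1$, where all single-row rules have vanishing accuracy. For example, $\alpha>1/4$ suffices at $K=n^{2/3}$, and $\alpha>1/6$ suffices at $K=n^{3/4}$.

## 5 Conclusion

The encoder embedding of an undirected graph carries label information that no single row shows. Under the block model considered here it amounts to $S$ per vertex, and it adds to the row information to give an all-or-nothing threshold. Two questions remain open. Our impossibility result covers only equal classes and comparable edge probabilities. Also, when $a=b$ and no labels are known, we have neither a polynomial-time decoder near the threshold nor a hardness result.

# APPENDIX

## 6 Proofs

We use the following conventions.

- $V_k$ is the true class $k$, and $\Delta=m^2b$. Under SBM, $\mathbf M=m\mathbf Z$ is the matrix of neighbor counts.
- The positive constants $c,C$ may change between occurrences. They depend only on $c_0$ or on the bounds on $a/b$.
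- $\eta>0$ is a sufficiently small constant, and $n$ is large in terms of $\eta$.
- Probabilities are conditional on $\mathbf Y$, except where its prior or posterior is used.

Suppose $f_1,\ldots,f_r\ge0$ are functions of independent variables, and each variable affects at most two of them. Then
$$E\prod_i f_i\le\prod_i(Ef_i^2)^{1/2},\qquad \operatorname{Var}\Big(\sum_i f_i\Big)\le2\sum_i\operatorname{Var}f_i. \tag{1}$$
The first inequality is Finner's [11]. The second holds because each nonempty set of variables indexes a nonzero Hoeffding component in at most two of the $f_i$.

Since $S=\frac{Kmb}{4}\cdot\frac{\log(1+\Delta)}{\Delta}$ and $Kmb\ge nb\gg\log K$, we also have
$$S=O(\log K)\quad\Longrightarrow\quad\Delta\to\infty\ \text{ and }\ m\to\infty. \tag{2}$$

### 6.1 The Probability of Accepting a Wrong Labeling

We begin with a standard bound of Kolmogorov–Rogozin type.

**Lemma 1.** *Let $B_e$ be independent Bernoulli variables with variances $v_e$ summing to $v$, and let $w_e$ be nonzero rationals. Every atom of $\sum_e w_eB_e$ has mass at most $(1+2v)^{-1/2}$.*

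*Proof.* Assume $v>0$ and scale the $w_e$ to integers. We have $|Ee^{i\theta w_eB_e}|\le e^{-v_e(1-\cos w_e\theta)}$. Fourier inversion and Jensen's inequality with weights $v_e/v$ bound each atom by
$$\int_0^{2\pi}e^{-v(1-\cos\theta)}\frac{d\theta}{2\pi}\le\int_0^{2\pi}\frac{1}{1+v-v\cos\theta}\frac{d\theta}{2\pi}=(1+2v)^{-1/2}.\qquad\square$$

An integer variable of variance $v$ has entropy at most $\frac12\log(2\pi e(v+\frac1{12}))$. Together with Lemma 1, this gives, for $p\le1/2$,
$$\tfrac12\log(1+Np)\le H(\operatorname{Bin}(N,p))\le\tfrac12\log(1+Np)+2. \tag{3}$$

Fix $y\in\mathcal Y$. Its *cells* are the sets $\{i:Y_i=l,\ y_i=k\}$. A vertex is *wrong* if $y_i\ne Y_i$. It is *scattered* if it is wrong and its cell has at most $\eta^4m$ vertices. Let $t_l$ and $u_l$ count the wrong and the scattered vertices of $V_l$. Both depend only on the restriction of $y$ to $V_l$.

At most $(mK)^t$ restrictions have $t_l=t$. Moreover, if $m\to\infty$, then
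$$\#\{\text{restrictions with }u_l=u\}\le K^{u+D}(D+2)^m\le K^{u+\eta m},\qquad D=\lceil\eta^{-4}\rceil. \tag{4}$$
To see this, list $D$ labels that include those of all wrong cells larger than $\eta^4m$. For each vertex, record whether it is correct, scattered, or which listed label it has. Then label the scattered vertices.

**Lemma 2.** *Under IEM, $P(y\text{ is symmetric})\le\exp(-\sum_l g(t_l,u_l))$, where*
$$g(t,u)=\max\Big\{cK\log(1+tmb),\ \ 1\{u\ge\eta m\}\,(1-2\eta)\frac{K-1}{4}\log(1+c\eta^2\Delta)\Big\}.$$

*Proof.* Symmetry is a system of linear equations in the edge variables, indexed by unordered pairs $\{k,l\}$ with $k\ne l$. The variable $\mathbf A(i,j)$ can occur only in the equations $\{y_i,Y_j\}$ and $\{y_j,Y_i\}$.

Order the equations, and assign each variable to the first equation in which its coefficient is nonzero. Let $N_{kl}$ be the number assigned to $\{k,l\}$. Reveal the variables in this order. Each equation is decided once its assigned variables are revealed, so Lemma 1 gives
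$$P(y\text{ is symmetric})\le\exp\Big(-\sum_{k<l}\phi(N_{kl})\Big),\qquad\phi(N)=\tfrac12\log(1+2c_0bN).$$
This holds for every order. As in entropy arguments such as [12], order the equations by independent uniform times in $[0,1]$. Some order achieves at least the expected exponent, which is $\sum_l\frac12\sum_{k\ne l}E\phi(N_{kl})$. We bound $E\phi(N_{kl})$ in two ways.

(i. Wrong vertices): Let $\mathcal E$ be the set of pairs $\{i,j\}$ with $i\neq j$, $j\in V_l$ wrong, and $y_i=k$. Such a pair contributes to entry $(k,l)$ of $\mathbf W_y^T\mathbf Z$. It does not contribute to entry $(l,k)$, since neither endpoint has $y$-label $l$. Its coefficient in equation $\{k,l\}$ is therefore nonzero.

The class size bounds give $|\mathcal E|\ge c_0t_lm/4$. Each pair in $\mathcal E$ is assigned to $\{k,l\}$ with probability at least $1/2$. Since $\phi$ is increasing and concave with $\phi(0)=0$,
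$$E\phi(N_{kl})\ge\tfrac12\phi(|\mathcal E|)\ge c\log(1+t_lmb).$$

(ii. Scattered vertices): Suppose $u_l\ge\eta m$, and keep only the pairs with $j$ scattered. Their number $N$ is at least $c_0\eta m^2/4$. If such a pair also occurs in another equation $w$, then $y_j\in w$, so $j$ lies in one of two small cells. The number of these pairs occurring in $w$ is thus at most $2\eta^4m^2\le8\eta^3N/c_0$.

Condition on the time of $\{k,l\}$ being $1-x$ with $x\ge\eta$. Each other equation comes later independently with probability $x$. The number of our pairs assigned to $\{k,l\}$ then has mean at least $xN$ and variance at most $8\eta^3xN^2/c_0$. By Chebyshev's inequality, it is below $xN/2$ with probability at most $32\eta^2/c_0\le\eta$. Hence
$$E\phi(N_{kl})\ge(1-2\eta)\,\phi(c_0\eta^2m^2/8).$$

Multiplying the two bounds by $(K-1)/2$ proves the lemma. $\square$

We now include the row information. Under SBM, put
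$$\lambda=\log\frac{a(1-b)}{b(1-a)},\qquad\psi(x)=\log(1-b+be^x)-bx\ \ge 0.$$
The number $\lambda$ is bounded, $\psi'(\lambda)=a-b$, and $\psi''\asymp b$ on bounded intervals. Therefore
$$R/m=\lambda(a-b)-\psi(\lambda)\asymp\lambda(a-b)\asymp\lambda^2b\asymp(a-b)^2/b,\qquad\psi(2\lambda)\le CR/m. \tag{5}$$

If $R\ge\eta\log K$, say that vertex $i$ *passes* for label $k$ when $|\mathbf Z(i,k)-a|\le\eta|a-b|$. If $R<\eta\log K$, every vertex passes for every label. Under IEM we set $R=0$, so every vertex passes.

Call $y$ *admissible* if it is symmetric and each of its classes has at most $\eta m$ vertices that fail for that class's label. This can be checked from $\mathbf Z$.

**Lemma 3.** *The labeling $\mathbf Y$ is admissible w.h.p. There is a number $J$ with $0\le J\le\min(R,\log K)\le J+C\eta\log K$ such that every $y\in\mathcal Y$ satisfies*
$$P(y\text{ is admissible})\le\prod_{l=1}^K2^{t_l}\exp\big\{-J\,(u_l-\min(t_l,\eta m))-g(t_l,u_l)\big\}. \tag{6}$$

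*Proof.* If $R<\eta\log K$, take $J=0$ and use Lemma 2. Assume from now on that $R\ge\eta\log K$, which implies $m\ge c\eta\log K$.

Since $E(\mathbf M(i,Y_i)-ma)^2\le ma$, Chebyshev's inequality and (5) show that a vertex fails for its true label with probability $q\le C/(\eta^2R)\to0$. By (1), the probability that some class has more than $\eta m$ failures is at most $K2^mq^{\eta m/2}\to0$.

Next fix a set $U$ of scattered vertices, and write
$$\Sigma_U=\sum_{i\in U}(\mathbf M(i,y_i)-mb)=\sum_e w_e(\mathbf A(e)-b).$$
Only between-class pairs occur, $w_e\in\{0,1,2\}$, and $\sum_e w_e=m|U|$. If $w_{\{i,j\}}=2$, then $j\in U$ and $(Y_j,y_j)=(y_i,Y_i)$. For each $i$ this confines $j$ to one small cell. So at most $\eta^4m|U|$ pairs have coefficient 2, and
$$\log Ee^{\lambda\Sigma_U}\le m|U|\,(\psi(\lambda)+\eta^4\psi(2\lambda)).$$
If every $i\in U$ passes for $y_i$, then $\lambda\Sigma_U\ge(1-\eta)m|U|\lambda(a-b)$. Let $\tilde P$ be the law tilted by $e^{\lambda\Sigma_U}$. By (5),
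$$P(y\text{ is symmetric and all of }U\text{ passes})\le e^{-(1-C\eta)R|U|}\,\tilde P(y\text{ is symmetric}).$$
Under $\tilde P$ the edges remain independent with variances at least $cb$. Lemma 2 therefore applies to the last factor, after decreasing the constant in $g$.

Put $J=(1-C\eta)\min(R,\log K)$. All classes have size $m$, so exactly $t_l$ wrong vertices have $y$-label $l$. If $y$ is admissible, the set $U$ of scattered vertices that pass has size at least $\sum_l(u_l-\min(t_l,\eta m))$. A union bound over the at most $\prod_l 2^{t_l}$ choices of $U$ gives (6). $\square$

### 6.2 Proof of Theorem 1 and Theorem 2(1)

We show that w.h.p. no $y\ne\mathbf Y$ is admissible. In both theorems $S\ge\varepsilon\log K$, which forces $m\le K^2$ for large $n$. For small $\eta$ we also have $J+S\ge(1+\varepsilon/2)\log K$.

Let $\sigma_l$ be the sum of the $l$th factor in (6) over all maps $V_l\to\{1,\ldots,K\}$ with $t_l\ge1$. The expected number of admissible $y\ne\mathbf Y$ is at most $\prod_l(1+\sigma_l)-1$. It suffices to prove $\sigma_l=o(1/K)$ uniformly in $l$.

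The maps with $t_l=t$ contribute at most
$$(2K^4)^t\exp\{-cK\log(1+tmb)\}. \tag{7}$$
By passing to subsequences, we may assume that $S/\log K\to\infty$ or $S=O(\log K)$. In the first case, concavity gives $K\log(1+tmb)\ge4tS$, and (7) sums to $o(1/K)$.

In the second case (2) applies. Thus (4) holds, and $\log(1+x\Delta)\sim\log(1+\Delta)$ for each fixed $x>0$. We divide the maps into three groups.

(i. $1\le t_l\le\eta m$): Concavity gives $K\log(1+t_lmb)\ge t_lS/\eta$. If $\eta$ is small in terms of $\varepsilon$, then (7) is at most $(2K^{-3})^{t_l}$. These terms sum to $o(1/K)$.

(ii. $t_l>\eta m$ and $u_l<\eta m$): Here $g\ge cmS\ge c\varepsilon m\log K$. By (4), the contribution is at most $(m+1)2^mK^{(3\eta-c\varepsilon)m}$.

(iii. $u_l\ge\eta m$): Here $g\ge(1-3\eta)mS$. Using (4), $u_l\le m$ and $J\le\log K$, the contribution is at most
$$(m+1)2^m\exp\big\{m[(1+2\eta)\log K-J-(1-3\eta)S]\big\}\le(m+1)2^mK^{-\varepsilon m/4}.$$

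For small $\eta$, the last two bounds are $o(1/K)$ because $m,K\to\infty$. $\square$

### 6.3 Proof of Theorem 2(2)

We must show that the embedding has no substantial source of information beyond $R$ and $S$. The first step is that the two degree sequences of a random bipartite graph share little beyond their common total. Finer comparisons are known for sufficiently dense graphs [13], but we need a bound that is uniform in the density. The proof uses the Krawtchouk expansion and a Cauchy estimate, as in Roos [14].

**Lemma 4.** *Let $r$, $s$ and $\tau$ be the row sums, column sums and total of an $m\times w$ matrix of i.i.d. Bernoulli variables, with $m\ge2$. The conditional mutual information $I_w=I(r;s\mid\tau)$ is bounded by an absolute constant.*

*Proof.* Clearly $I_1=0$. For $w\ge2$, let primes refer to the matrix without its first column. The first column is independent of the rest, so revealing it gives
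$$I(r;s'\mid s_1,\tau)\le I(r';s'\mid\tau')=I_{w-1}.$$
By the chain rule, it is enough to prove $I(r;s_1\mid\tau)\le C/w^2$.

Condition on $\tau$, and put $N=mw$ and $q=\tau/N$. We may assume $0<q<1$. The information is at most the expected Kullback–Leibler divergence of the law of $s_1$ given $r$ from $\operatorname{Bin}(m,q)$. Define
$$\delta_i=\frac{r_i/w-q}{\sqrt{q(1-q)}},\qquad\theta=\frac1m\sum_i\delta_i^2\le1.$$

Given $r$, the first column has independent $\operatorname{Bernoulli}(r_i/w)$ entries. Its likelihood ratio against i.i.d. $\operatorname{Bernoulli}(q)$ entries is $\prod_i(1+\delta_i\xi_i)$, where the $\xi_i$ are the standardized entries. Averaging over permutations gives the likelihood ratio of $s_1$, namely $\sum_je_j(\delta)e_j(\xi)/\binom mj$. Here $e_j$ is the $j$th elementary symmetric polynomial. Since $e_1(\delta)=0$, orthogonality gives
$$\chi^2=\sum_{j=2}^m e_j(\delta)^2\Big/\binom mj .$$

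For complex $z$, the AM–GM inequality gives $|\prod_i(1+z\delta_i)|^2\le(1+\theta|z|^2)^m$. Cauchy's estimate, optimized over the radius, yields
$$e_j(\delta)^2\le\theta^j\frac{m^m}{j^j(m-j)^{m-j}}\le7\sqrt j\,\theta^j\binom mj .$$
The last step holds because $j$ is the mode of $\operatorname{Bin}(m,j/m)$, so it has mass at least $1/(7\sqrt j)$ by Chebyshev's inequality. The divergence is therefore at most
$$\log(1+\chi^2)\le C\theta^2+C\log m\cdot1\{\theta>3/4\}. \tag{8}$$

To control $\theta$, center the $N$ matrix entries and scale them to a vector $x$ with $\sum x_\mu=0$ and $\sum x_\mu^2=1$. Then $\theta=(1+\Lambda)/w$, where $\Lambda=\sum x_\mu x_\nu$ runs over ordered pairs of distinct positions in a common row.

Write $p_4=\sum x_\mu^4\le1$. Summed over all tuples of distinct indices, the monomials of types $x_1^2x_2^2$, $x_1^2x_2x_3$ and $x_1x_2x_3x_4$ give $1-p_4$, $2p_4-1$ and $3-6p_4$. By exchangeability, their expectations are $O(N^{-2})$, $O(N^{-3})$ and $O(N^{-4})$. They occur in $\Lambda^2$ at most $2mw^2$, $4mw^3$ and $m^2w^4$ times, respectively. Hence $E\Lambda^2\le C/m$, and
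$$E\theta^2\le C/w^2,\qquad P(\theta>3/4)\le P(\Lambda>w/4)\le C/(mw^2).$$
Taking expectations in (8) finishes the proof. $\square$

Let $Q$ be the law of an $n\times K$ matrix of i.i.d. $\operatorname{Bin}(m,b)$ entries, and let $L_y=P(\mathbf M\mid\mathbf Y=y)/Q(\mathbf M)$.

**Lemma 5.** *If $R+S\le\log K$, then w.h.p. $\log L_{\mathbf Y}\le n(R+S)+\eta n\log K$.*

*Proof.* Given $\mathbf Y$, the matrix $\mathbf M$ splits into independent blocks, one for each pair $k\le l$. So $\log L_{\mathbf Y}$ is a sum over blocks. We use the fact that the negative part of a log-likelihood ratio has mean at most one under the numerator law.

(i. Between classes): A block with $k<l$ consists of the row and column sums of an $m\times m$ Bernoulli matrix. Each of these two vectors has i.i.d. $\operatorname{Bin}(m,b)$ entries. The block therefore contributes
$$\log\frac{P(r,s)}{P(r)P(s)}=-\log P(\tau)+\log\frac{P(r,s\mid\tau)}{P(r\mid\tau)P(s\mid\tau)} .$$
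By Lemma 1 the first term is always at least $\frac12\log(1+\Delta)$, and by (3) its mean excess is at most 2. By Lemma 4 the second term has bounded mean absolute value. These blocks together contribute at most $nS$ plus an error of mean absolute value $O(K^2)$. By (2), $K^2=4nS/\log(1+\Delta)=o(n\log K)$.

(ii. Within classes): A block with $k=l$ is the degree sequence $d$ of a $G(m,a)$ graph. With $Q_a=\operatorname{Bin}(m,a)^{\otimes m}$, it contributes
$$\log\frac{P(d)}{Q_a(d)}+mR+\lambda\sum_{i=1}^m(d_i-ma).$$
Pointwise, the mass function of $\operatorname{Bin}(m-1,a)$ is at most twice that of $\operatorname{Bin}(m,a)$. Exposing the vertices one at a time gives $H(d)\ge\sum_{j=0}^{m-1}H(\operatorname{Bin}(j,a))$. So by (3), the first term has mean at most
$$3m+\frac12\sum_{j=0}^{m-1}\log\frac{1+ma}{1+ja}\le3m+\frac12\sum_{j=0}^{m-1}\log\frac{m+1}{j+1}\le Cm.$$
By (5), $E|\lambda(d_i-ma)|\le C\sqrt R$. These blocks together contribute $nR$ plus an error of mean absolute value $O(n\sqrt{\log K})$.

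Markov's inequality completes the proof. $\square$

*Proof of Theorem 2(2).* We reuse the first moment bound through a change of measure, in the spirit of [8, 15]. Put $I=R+S\le(1-\varepsilon)\log K$. Draw $\mathbf Y'$ from the posterior given $\mathbf M$, conditionally independently of $\mathbf Y$. Then
$$P(\mathbf Y'=y\mid\mathbf M)=\frac{L_y}{|\mathcal Y|\bar L},\qquad\bar L=\frac1{|\mathcal Y|}\sum_{y\in\mathcal Y}L_y .$$

Since $\bar L$ is the density of $\mathbf M$ with respect to $Q$, we have $P(\bar L\le e^{-n})\le e^{-n}$. Also $|\mathcal Y|=n!/(m!)^K\ge(K/e)^n$. The pair $(\mathbf Y',\mathbf M)$ has the same law as $(\mathbf Y,\mathbf M)$. By Lemmas 3 and 5, w.h.p. $\mathbf Y'$ is admissible and has posterior mass at most
$$\exp\{-n(\log K-I)+2\eta n\log K\}. \tag{9}$$

Let $u(y)=\sum_lu_l$. By (4), at most $K^{u+2\eta n}$ labelings have $u(y)=u$. Each of them has at least $(u-\eta n)/m$ classes with $u_l\ge\eta m$. By (6), each is admissible with probability at most
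$$2^n\exp\{-(J+(1-3\eta)S)(u-\eta n)\}\le\exp\{-uI+C\eta n\log K\}.$$
Multiply this by the number of labelings and by (9). For any fixed $\gamma>0$,
$$P\big(u(\mathbf Y')\le(1-\gamma)n\big)\le o(1)+\sum_{u\le(1-\gamma)n}\exp\{-(n-u)(\log K-I)+C\eta n\log K\}.$$
This tends to zero when $C\eta<\gamma\varepsilon/2$.

The number of ordered pairs of vertices sharing a cell of $\mathbf Y'$ is at most $\eta^4mn+m(n-u(\mathbf Y'))$. Since $\gamma$ and $\eta$ can be arbitrarily small,
$$E\sum_{i,j}P(Y_i=Y_j\mid\mathbf Z)^2=E\,\#\{(i,j):Y_i=Y_j,\ Y_i'=Y_j'\}=o(nm). \tag{10}$$

Finally, take any estimator $\hat{\mathbf Y}$ and fix $\gamma>0$. At most $\gamma K$ of its classes are larger than $m/\gamma$. Under any renaming, these contain at most $\gamma n$ correctly labelled vertices. The remaining classes contain at most $nm/\gamma$ ordered pairs, counting pairs $(i,i)$. Let $N$ be the number of those pairs with $Y_i=Y_j$. Cauchy–Schwarz and (10) give $EN=o(nm)$. By Cauchy–Schwarz again, these classes contain at most $\sqrt{KN}$ correctly labelled vertices under any renaming. The accuracy is therefore at most $\gamma+o(1)$. $\square$

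### 6.4 Proof of Theorem 2(3)

Suppose $R\ge(1+\varepsilon)\log K$. As in Lemma 3, vertex $i$ passes for its true label w.h.p. By Chernoff's bound and (5), it passes for a given wrong label with probability at most $e^{-(1-C\eta)R}=o(1/K)$. So returning any label for which it passes has accuracy tending to one.

Suppose $R\le(1-\varepsilon)\log K$. Given $Y_i=k$, the likelihood ratio of row $i$ against $Q$ is at most $2\exp\{R+\lambda(\mathbf M(i,k)-ma)\}$. Since $E|\lambda(\mathbf M(i,k)-ma)|\le C\sqrt R$, the ratio is at most $K^{1-\varepsilon/2}$ w.h.p. Any rule $f$ is then correct with probability at most
$$o(1)+\frac1K\sum_kK^{1-\varepsilon/2}Q(f=k)=o(1).\qquad\square$$

### 6.5 Proof of Theorem 3

Put $\beta=\sqrt{mb\log n}\ge\log n$. Let $F_j=\sum_l\omega(j,l)$ and $T=\{j:\omega(j,Y_j)=1\}$. The hypothesis implies $\min(n,h)\ge h_1\ge C_0m^2\log^2n$. Each use of Bernstein's, Chernoff's or Azuma's inequality below has failure probability $O(n^{-4})$, which permits union bounds over all indices.

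By (5), $m|a-b|\le C\beta$. The entries within one row of $\mathbf Z$ are independent. Bernstein's inequality thus gives, w.h.p. and for all indices,
$$|\mathbf X(i,l)|\le C\beta,\qquad F_j\le C(K\pi+\log n)\le C\min(\sqrt h,\ h/m^2).$$
By (1) and Chebyshev's inequality, w.h.p. $\sum_jF_j\le2h$ and $|T|\ge h_1/2$.

Fix $i$ and $k$, and write
$$\mathbf G(i,k)=\sum_jw_j\mathbf X(j,k),\qquad w_j=\sum_{l\ne k}\omega(j,l)\mathbf X(i,l).$$
For $j\ne i$, condition on the edges at $j$. The terms of $w_j$ with $l\notin\{Y_i,Y_j\}$ then form a sum of at most $mF_j$ independent centered $\operatorname{Bernoulli}(b)$ variables. The other two terms are at most $C\beta$ in absolute value, and they vanish if $F_j=0$. Hence w.h.p.
$$|w_j|\le C\beta\sqrt{F_j}\quad(j\ne i),\qquad\sum_{j\ne i}w_j^2\le C\beta^2h. \tag{11}$$

(i. The terms $j\in V_k\cup\{i\}$): Their total absolute value is at most
$$C\beta^2\big(F_i+m\max_j\sqrt{F_j}\big)\le C\beta^2\sqrt h.$$

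(ii. Noise in the other terms): For $j\notin V_k\cup\{i\}$, put $\xi_j=\mathbf A(i,j)-b$. Then
$$\mathbf X(j,k)=1\{Y_i=k\}\,\xi_j+\sum_{v\in V_k\setminus\{i\}}(\mathbf A(j,v)-b).$$
The edges in the last sum are distinct for distinct $j$ and have probability $b$. None of them affects any $w_j$ with $j\notin V_k\cup\{i\}$. Condition on all other edges. By Bernstein's inequality and (11), their contribution to $\mathbf G(i,k)$ has absolute value at most
$$C\beta\sqrt h\,\big(\sqrt{mb\log n}+\log n\big)\le C\beta^2\sqrt h .$$
In particular, $|\mathbf G(i,k)|\le C\beta^2\sqrt h$ whenever $k\ne Y_i$.

(iii. Signal): If $k=Y_i$, the remaining contribution is
$$\sum_{j\notin V_k}w_j\xi_j=\sum_{j,v\notin V_k}\omega(j,Y_v)\,\xi_j\xi_v .$$
Condition on the edges not at $i$. This fixes all the coefficients, as well as the numbers $F_j'=\sum_{l\ne k}\omega(j,l)\le F_j$ for $j\notin V_k$.

The diagonal part is $\sum_{j\in T\setminus V_k}\xi_j^2$. It is at least a quarter of the number of neighbors of $i$ in $T\setminus V_k$. Since $|T\setminus V_k|\ge h_1/4$, Chernoff's bound shows that it is at least $h_1b/32$.

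The part with $v<j$ is the martingale $\sum_j\xi_jD_j$, where $D_j=\sum_{v<j,\,v\notin V_k}\omega(j,Y_v)\xi_v$. By Bernstein's inequality, w.h.p. $|D_j|\le C\beta\sqrt{F_j'}$ for all $j$. Truncating each $D_j$ at this level preserves the martingale property. Azuma's inequality then bounds the sum in absolute value by $C\beta\sqrt{h\log n}\le C\beta^2\sqrt h$. The part with $v>j$ is handled in the reverse order.

Altogether, w.h.p. and for all $i$ and all $k\ne Y_i$,
$$\mathbf G(i,Y_i)-\mathbf G(i,k)\ge h_1b/32-C\beta^2\sqrt h .$$
The hypothesis says that $h_1b\ge\sqrt{C_0}\,\beta^2\sqrt h$, so the right side is positive for large $C_0$. $\square$

### 6.6 Proofs of the Corollaries

*Proof of Corollary 1.* Here $R=0$, and $S=\frac{K^2}{4n}\log(1+n^2b/K^2)$ is increasing in $K$. Put $x=nb/\log n\to\infty$. At $K=\gamma K_*$ with $\gamma$ fixed, $n^2b/K^2=x\log x/(2\gamma^2)$, so $S\sim\frac{\gamma^2}{2}\log n$.

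For $\sqrt n/\log n\le K\le2K_*$ we have $\log K\sim\frac12\log n$, and Theorem 2 gives both claims. For $K>2K_*$ we have $S\ge(2-o(1))\log n$, and for $K<\sqrt n/\log n$ we have $S\to0$. Theorem 2 applies in these ranges too. $\square$

*Proof of Corollary 2.* Use the known labels as hints. Then $\pi=0$, and $h=h_1$ is the number of known labels, so Theorem 3 applies.

If no labels are known, fix a set of $\lceil C_0m^2\log^2n\rceil$ vertices and run Algorithm 2 for each labeling of this set. Return an output that lies in $\mathcal Y$ and is symmetric. One of the outputs is $\mathbf Y$ w.h.p. Since $S\ge c\log^2n$, Theorem 1 shows that w.h.p. no other labeling is accepted. $\square$

*Proof of Corollary 3.* By (5) and $mb/\log n\to\infty$, we have $a/b\to1$. Hence $R\sim m(a-b)^2/(2b(1-b))$, that is,
$$m(a-b)\sim\sqrt\alpha\,\sqrt{2mb(1-b)\log K}.$$
We use the standard moderate deviation estimate for binomials. If $p\le1/2$, $Np/\log K\to\infty$ and $x>0$ is fixed, then
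$$P\Big(\operatorname{Bin}(N,p)-Np\ge(x+o(1))\sqrt{2Np(1-p)\log K}\Big)=K^{-x^2+o(1)}.$$
Since $\zeta>\sqrt\alpha$, it gives $h_1=nK^{-(\zeta-\sqrt\alpha)^2+o(1)}$ and $\pi=K^{-\zeta^2+o(1)}$. Substituting the value of $\zeta$ shows that
$$\max\big\{(\zeta-\sqrt\alpha)^2,\ 1+2(\zeta-\sqrt\alpha)^2-\zeta^2\big\}=\rho(\alpha).$$
Thus $h_1^2/h=nK^{-\rho(\alpha)+o(1)}$, and $h_1^2/(hm^2)=n^{\kappa(2-\rho(\alpha))-1+o(1)}$. The exponent is positive by assumption, so Theorem 3 applies. $\square$
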